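# Simultaneously Optimal Decomposition for Linearly Constrained Variational Inequalities with Asymmetric Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider monotone variational inequalities with a constraint $Ax=b$ whose operator is a sum of continuously differentiable Lipschitz terms. The asymmetry of term $i$ is the half-angle $\theta_i\le\pi/2$ of a sector containing the numerical ranges of its Jacobians; put $\alpha_i=2-2\theta_i/\pi$. We give a decomposition method in which the constraint and every term run on separate clocks, and prove that their errors add. If the feasible set is bounded and each variable enters boundedly many terms, a weak gap $\varepsilon$ with penalized infeasibility is reached with $O(\varepsilon^{-1/\alpha_i})$ evaluations of term $i$, for all $i$ at once, and $O(\varepsilon^{-1})$ products with $A$ and $A^\top$. For one strongly monotone term with fixed angle $\theta<\pi/2$ and condition number $\kappa$, constrained only by $Ax=b$ with $A$ of full row rank, halving the error takes $O(\kappa^{1/\alpha})$ evaluations but only $O(\operatorname{cond}(A)\sqrt\kappa)$ products. For terms on disjoint blocks, each count has optimal order among deterministic methods in high dimension, even when all other operations are free.

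**Keywords:** Decomposition method; Variational inequality; Degree of asymmetry; Oracle complexity.

**AMS Subject Classification:** 90C33, 90C25, 90C60

## 1 Introduction

Let $\mathcal X\subset\mathbb R^n$ be closed and convex, let $f$ be monotone on $\mathcal X$, and let $A\in\mathbb R^{m\times n}$. We seek $x^*\in S$ with

$$\langle f(x^*),x-x^*\rangle\ge0\quad\forall x\in S,\qquad S=\{x\in\mathcal X: Ax=b\}.\tag{1}$$

Traffic equilibria with side constraints have this form, usually with a nonsymmetric Jacobian. A *KKT pair* is a solution $u^*=(x^*,y^*)$ of the variational inequality on $\mathcal X\times\mathbb R^m$ with operator

$$F(u)=\begin{pmatrix}f(x)-A^\top y\\ Ax-b\end{pmatrix}.\tag{2}$$

The multiplier method of Gabay and Mercier [2] keeps the coupling $A^\top A$ inside its subproblems. Sui and Liu [1] remove it by finding $\tilde x^k\in\mathcal X$ and $\tilde y^k$ from

$$\langle f(\tilde x^k)-A^\top[y^k-H(Ax^k-b)]+R(\tilde x^k-x^k),\,x-\tilde x^k\rangle\ge0\quad\forall x\in\mathcal X,\tag{3}$$

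$$\tilde y^k=y^k-H(A\tilde x^k-b),\tag{4}$$

and ask which update serves the next iteration best. Their experiments vary the degree of asymmetry of $f$.

A decomposition method does two kinds of work: it evaluates the parts of $f$, and it coordinates them through $A$. Each kind has its own lower bound. We ask whether one method can meet all these bounds together, or whether an asymmetric part must make the other parts and the coordination more expensive. We write

$$f(x)=f_0(x)+\sum_{i=1}^rE_i^\top g_i(E_ix),\qquad \sum_{i=1}^r E_i^\top E_i\preceq\omega I,\tag{5}$$

where $E_i$ selects a group of coordinates. Thus $\omega=1$ for disjoint blocks. The term $f_0$, possibly zero, stays in the subproblem as in (3). The term $g_i$ is available only through evaluations, and has Lipschitz constant $L_i$ and asymmetry angle at most $\theta_i$. With $a\ge\|A\|$ and $\alpha_i=2-2\theta_i/\pi$, we obtain the following counts, up to rounding and absolute constants.

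| Setting | Evaluations of $g_i$ | Products with $A,A^\top$ |
|---|---|---|
| Monotone, $S$ bounded | $(\omega L_iD^2/\varepsilon)^{1/\alpha_i}$ | $aDY/\varepsilon$ |
| Termwise strongly monotone, KKT pair exists | $(\omega L_i/\mu)^{1/\alpha_i}\log\frac D\varepsilon$ | $\frac{aY}{\mu\varepsilon}+\log\frac D\varepsilon$ |
| Also $\mathcal X=\mathbb R^n$, $f_0=0$, $AA^\top\succeq\sigma^2I$, cocoercive terms | $(\omega L_i/\mu)^{1/\alpha_i}\log\frac1\varepsilon$ | $\frac a\sigma\sqrt{\ell/\mu}\,\log\frac1\varepsilon$ |

Here $D$ and $Y$ are primal and dual scales, and $\mu$ and $\ell$ are the strong monotonicity and cocoercivity constants. The accuracy measures are specified in Theorems 3.2 and 3.3. For $\omega=1$, Section 4 gives matching lower bounds, apart from the additive logarithm.

So asymmetry is paid for only in evaluations of the term that has it. For one term with $\theta=\pi/4$ and $\kappa=L/\mu$, the last row gives $O(\kappa^{2/3})$ evaluations and $O((a/\sigma)\kappa^{1/2})$ products per halving. The second count has the same order as for a gradient.

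Separate counts are well understood for gradients, through sliding [3], the lower bounds of [4], and the optimal method of [5]. Mirror-prox sliding [6] handles a gradient plus a monotone operator. Borodich and Kovalev [7] separate several such terms by nested loops, with a constant exponential in the number of terms. Lee, Ryu and Yun [8] accelerate when given separate oracles for a cyclically monotone part and a remainder. For consensus constraints, [9] finds the optimal communication count for Lipschitz strongly monotone operators, and [10] obtains $\sqrt\kappa$ rounds with $\kappa$ evaluations for cocoercive ones. These works reduce the evaluation count of a term only when it is a gradient.

Angles and related measures of asymmetry are classical [11, 12]. The exponent $1/\alpha$ comes from polynomial approximation for linear systems with spectrum in a sector [13, 14], and [15] transfers spectral rates to nonlinear problems locally. Our contribution is to attain all the counts simultaneously and globally, with no nested loops and no constant that grows with $r$ when $\omega$ is fixed.

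The method keeps (3)–(4), but replaces each $g_i$ by an affine model that is refreshed on its own clock. We borrow the use of time averages from sliding, the factorization of a multiplier from Zames and Falb [16], and the delayed error correction from forward-reflected methods [17]. No convergence result of [1] is used.

Section 2 contains the definitions. Section 3 presents the method and its analysis, Section 4 the lower bounds, and Section 5 the conclusions.

## 2 Preliminaries

A matrix of size $N\times N$ acts on a list $\mathbf s=(s_1,\dots,s_N)$ of vectors by linear combination, and $\mathbf 1$ is the vector of ones. A mapping $g$ is *cocoercive with constant* $\ell$ if $\|g(s)-g(s')\|^2\le\ell\langle g(s)-g(s'),s-s'\rangle$.

**Definition 2.1.** Let $g$ be continuously differentiable near a convex set $K$, and let $0\le\theta\le\pi/2$. We say that $g$ has *angle at most* $\theta$ on $K$ if the numerical range of every Jacobian $J=\nabla g(s)$, $s\in K$, lies in the sector $|\arg z|\le\theta$. Equivalently, for all real $u,v$,

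$$u^\top Ju\ge0,\qquad \cos\theta\,|u^\top Jv-v^\top Ju|\le\sin\theta\,(u^\top Ju+v^\top Jv).\tag{6}$$

Gradients of convex functions have angle $0$, and angle $\pi/2$ amounts to monotonicity. The bound on the angle is preserved by sums and by passing to $\Delta^\top g(\Delta\,\cdot)$, as from link costs to path costs.

If $\theta<\pi/2$ and $g$ is $L$-Lipschitz on the whole space, then $g$ is cocoercive with constant $(1+\tan\theta)^2L$. Indeed, (6) and scaling give $|v^\top Ju|\le(1+\tan\theta)(u^\top Ju)^{1/2}(v^\top Jv)^{1/2}$. Hence $\|Ju\|^2\le(1+\tan\theta)^2L\,u^\top Ju$, and this also applies to the mean Jacobian along a segment.

**Assumptions.**

- $f$ has the form (5), and $f_0$ is continuous and monotone on $\mathcal X$.
- Each $g_i$ is $L_i$-Lipschitz, with $L_i>0$, and has angle at most $\theta_i$ on $E_i\mathcal X$.
- The numbers $L_i$, $\theta_i$ and a positive bound $a\ge\|A\|$ are known.

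**Definition 2.2.** A *schedule* of length $N$ for the angle $\theta$ is an $N\times N$ matrix $Q=Q_0+\operatorname{diag}(p)$ with three properties. The vector $p$ is positive and sums to one. The matrix $Q_0$ has nonpositive off-diagonal entries and zero row and column sums. Finally,

$$\sum_{j=1}^N\langle g(s_j),(Q_0\mathbf s)_j\rangle\ge0\tag{7}$$

whenever $g$ has angle at most $\theta$ on a convex set containing $s_1,\dots,s_N$.

Apply Gaussian elimination to $Q$, starting from the last index. Each Schur complement has nonpositive off-diagonal entries and positive row sums, and the diagonal entries do not increase. After scaling rows we obtain $Q=U^\top T$, where $U$ and $T$ are lower triangular and

$$T\mathbf 1=\mathbf 1,\qquad T_{kj}\le0\ \ (j<k),\qquad 0<U_{kk}T_{kk}\le Q_{kk}.\tag{8}$$

In particular $T^{-1}\ge0$. Put $w=U\mathbf 1$. Since $Q\mathbf 1=Q^\top\mathbf 1=p$,

$$U^\top\mathbf 1=p,\qquad T^\top w=p.\tag{9}$$

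Therefore $w$ is positive and sums to one. We set $\gamma(Q)=\max_kU_{kk}/T_{kk}$.

## 3 Algorithm and global convergence

The method runs over an artificial time interval $[0,1]$. In formulas that concern a single term, we omit its index $i$.

**The Separate-Clock Decomposition Method (SCDM)**

**Step 0.** Choose $x^0\in\mathcal X$, $y^0\in\mathbb R^m$, $h>0$ and positive integers $N_0,\dots,N_r$. Clock $0$ cuts $[0,1]$ into $N_0$ equal intervals. For each $i\ge1$, take the schedule of length $N_i$ for $\theta_i$ from Lemma 3.1 below. Clock $i$ cuts $[0,1]$ into consecutive intervals of lengths $w_1,\dots,w_{N_i}$. For this term set $\beta=2L\gamma(Q)$, $z_0=Ex^0$ and $e_0=0$. Start at time $0$.

**Step 1.** For each $i\ge1$ whose $k$th interval begins now, form

$$s_k'=\frac{z_{k-1}-\sum_{j<k}T_{kj}s_j}{T_{kk}},$$

$$m^i(z)=\frac1{w_k}\Big(\sum_{j<k}U_{kj}g(s_j)+U_{kk}g(s_k')+e_{k-1}+\beta(z-z_{k-1})\Big).\tag{10}$$

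If the $k$th interval of clock $0$ begins now, form

$$m^0(x)=-A^\top[y^{k-1}-h(Ax^{k-1}-b)]+ha^2(x-x^{k-1}).\tag{11}$$

All other models remain unchanged.

**Step 2.** Find $\tilde x\in\mathcal X$ with

$$\Big\langle f_0(\tilde x)+m^0(\tilde x)+\sum_{i\ge1}E_i^\top m^i(E_i\tilde x),\ x-\tilde x\Big\rangle\ge0\quad\forall x\in\mathcal X.\tag{12}$$

Set $x(t)=\tilde x$ until the next time at which an interval of some clock ends, and advance to that time.

**Step 3.** For each $i\ge1$ whose $k$th interval ends now, let $z_k$ be the mean of $Ex(t)$ over that interval, and set

$$s_k=\frac{z_k-\sum_{j<k}T_{kj}s_j}{T_{kk}},\qquad e_k=U_{kk}\big(g(s_k)-g(s_k')\big).\tag{13}$$

If the $k$th interval of clock $0$ ends now, let $x^k$ be the mean of $x(t)$ over it, and set $y^k=y^{k-1}-h(Ax^k-b)$. Before time $1$, return to Step 1. At time $1$, output

$$\bar u=(\bar x,\bar y)=\frac1{N_0}\sum_{k=1}^{N_0}(x^k,y^k).$$

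**Remark 3.1.** By (8), $s_k$ and $s_k'$ are convex combinations of points of $E\mathcal X$. Problem (12) is strongly monotone and has the form (3) with diagonal $R$. When $f_0=0$, it is a weighted projection onto $\mathcal X$. One run uses at most $2N_i$ evaluations of $g_i$, at most $2N_0+1$ products with $A$ or $A^\top$, and at most $N_0+\dots+N_r$ subproblems.

The first lemma supplies the coefficients. They depend only on $\theta$ and $N$.

**Lemma 3.1.** There is an absolute constant $C_0$ such that, for every $\theta\in[0,\pi/2]$ and $N\ge1$, some schedule satisfies $\gamma(Q)\le C_0N^{-\alpha}$, where $\alpha=2-2\theta/\pi$.

**Proof.** For $\theta=\pi/2$ take $Q=I/N$. The case $\theta=0$ follows from any $\theta'\in(0,\pi/2)$ with $N^{2\theta'/\pi}\le2$. We therefore assume $0<\theta<\pi/2$ and put $\rho=\alpha/2\in(1/2,1)$. All constants below are absolute.

*(a) Construction.* Let $\Omega=(0,2N)^2$, with coordinates $(\xi,\eta)$. Put $W(\xi)=(1+\xi)^\alpha$ and $b_j(\xi)=(1-|\xi-j|)_+$ for $1\le j\le N$. On $H^1(\Omega)\times\mathbb R^N$ define

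$$\begin{aligned}\mathcal B(X,\mathsf x;V,\mathsf v)={}&\iint_\Omega W\big[\sin^2\theta\,X_\xi V_\xi+X_\eta V_\eta+\cos\theta\,(X_\eta V_\xi-X_\xi V_\eta)\big]\\&+\sum_j\int_{\eta=0}Wb_j\,(X-\mathsf x_j)(V-\mathsf v_j)\,d\xi .\end{aligned}$$

The form $\mathcal B(\cdot,0;\cdot,0)$ is bounded and coercive on $H^1(\Omega)$. By the Lax–Milgram theorem, each $\mathsf x$ has a unique extension $X[\mathsf x]$ such that $\mathcal B(X[\mathsf x],\mathsf x;V,0)=0$ for all $V$. Clearly $X[\mathbf 1]=1$. Testing with the negative part shows that $X[\mathsf x]\ge0$ when $\mathsf x\ge0$. Thus the values of $X[\mathsf x]$ are convex combinations of the $\mathsf x_j$, with weights independent of $\mathsf x$.

Define $(Q_0\mathsf x)_j=\int Wb_j(\mathsf x_j-X[\mathsf x])\,d\xi$. Then

$$\mathsf v^\top Q_0\mathsf x=\mathcal B(X[\mathsf x],\mathsf x;V,\mathsf v)\quad\text{for every }V\in H^1(\Omega).\tag{14}$$

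The off-diagonal entries of $Q_0$ are nonpositive, its rows sum to zero, and $(Q_0)_{kk}\le(k+2)^\alpha$. Taking $(V,\mathsf v)=(1,\mathbf 1)$ shows that its columns also sum to zero.

To prove (7), apply (14) coordinatewise with $X=X[\mathbf s]$, $V=g(X)$ and $\mathsf v_j=g(s_j)$. The boundary integrands are nonnegative by monotonicity. The interior integrand is nonnegative by the chain rule and (6), with $u=\sin\theta\,X_\xi$ and $v=X_\eta$.

Let $Q=Q_0+\operatorname{diag}(j^{\alpha-1})$, and factor it as in (8). Dividing $Q$ by $\sum_jj^{\alpha-1}\ge N^\alpha/2$ gives a schedule and leaves $T$ unchanged. Before this division, $U_{kk}/T_{kk}\le Q_{kk}/T_{kk}^2\le10k^\alpha/T_{kk}^2$. It remains to show

$$1/T_{kk}\le Ck^{-\rho}.\tag{15}$$

Fix $k$. Define $\varphi_j=0$ for $j<k$, and $(T\varphi)_j=1$ for $j\ge k$. Then $0\le\varphi\le1$ and $\varphi_k=1/T_{kk}$. Since $U^\top$ is upper triangular, $(Q\varphi)_j=(Q\mathbf 1)_j$ for $j\ge k$. That is,

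$$(Q_0\varphi)_j=j^{\alpha-1}(1-\varphi_j)\qquad(j\ge k).\tag{16}$$

We bound $\varphi_k$ by a barrier. Put $\lambda=k/240$. As $\varphi_k\le1$, we may assume $\lambda\ge10^6$.

*(b) A barrier on the unit scale.* Write

$$\mathcal PX=\sin^2\theta\,X_{\xi\xi}+X_{\eta\eta},\qquad\mathcal DX=\sin^2\theta\,X_\xi+\cos\theta\,X_\eta,\qquad\mathcal MX=\cos\theta\,X_\xi-X_\eta .$$

On $[-1,1]\times[0,1]$, let $\zeta=\xi+i\eta\sin\theta=|\zeta|e^{i\phi}$ with $0\le\phi\le\pi$, and set

$$\Phi_0=\frac{\operatorname{Im}(e^{i\theta}\zeta^\rho)}{\sin\theta}=\frac{|\zeta|^\rho\sin(\rho(\pi-\phi))}{\sin\theta},\qquad\Phi=\Phi_0+\frac{\xi_-^2-\eta-4\eta^{1+\rho}}{30},$$

where $\xi_-=\max(-\xi,0)$. Differentiation gives

$$\mathcal P\Phi_0=0,\qquad\mathcal D\Phi_0=\rho\operatorname{Re}\zeta^{\rho-1},\qquad\mathcal M\Phi_0=\frac{\rho\operatorname{Im}\zeta^{\rho-1}}{\sin\theta},$$

and $\partial_\eta\Phi_0=\rho\operatorname{Re}(e^{i\theta}\zeta^{\rho-1})\ge0$. Hence $\Phi_0\ge\Phi_0(\xi,0)=\xi_+^\rho$. The inequality $\sin(\rho(\pi-\phi))\ge\rho\sin\phi$ gives $\Phi_0\ge\eta/3$, so $\Phi\ge\Phi_0/2+\xi_-^2/30$. Using also $(\sin\theta)^{\rho-1}\le2$ and $4\rho(1+\rho)\ge3$, we obtain three properties.

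- (P1) $\Phi\ge0$, and $\Phi\ge1/120$ where $|\xi|\ge1/2$ or $\eta\ge1/2$.
- (P2) $\mathcal P\Phi\le-\eta^{\rho-1}/30$ and $\mathcal D\Phi\le2\eta^{\rho-1}$.
- (P3) On $\eta=0$, we have $\Phi=\xi^\rho$ and $\mathcal M\Phi=1/30$ for $\xi>0$, while $\mathcal M\Phi\ge-\rho|\xi|^{\rho-1}-1/30$ for $\xi<0$.

*(c) The barrier near $k$.* Let $\Omega_c=\{|\xi-k|\le c\lambda,\ 0\le\eta\le c\lambda\}$. On $\Omega_{3/4}$ define

$$\Psi(\xi,\eta)=120\int_2^3\Phi\Big(\frac{\xi-k+\tau}\lambda,\frac\eta\lambda\Big)\,d\tau+124\lambda^{-\rho}.$$

Because of the averaging and $\rho>1/2$, this function is $C^1$ and $H^2$ on $\Omega_{3/4}$. By (P1), it is at least $1$ outside $\Omega_{2/3}$. Extend it to a Lipschitz function on $\overline\Omega$ with the same property. Put $\psi_j=0$ for $j<k$, and $\psi_j=\Psi(j,0)+4/\lambda$ for $j\ge k$.

On $\Omega_{3/4}$ we have $W'/W\le4/k=1/(60\lambda)$. Thus (P2) yields

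$$W\mathcal P\Psi+W'\mathcal D\Psi\le0.\tag{17}$$

Next, on the bottom side of $\Omega_{2/3}$,

$$\mathcal M\Psi+\sum_jb_j(\Psi-\psi_j)\ge0.\tag{18}$$

For $\xi<k-2$, this holds because the sum equals $\Psi\ge124\lambda^{-\rho}$, while (P3) gives $\mathcal M\Psi\ge-124\lambda^{-\rho}$. For $\xi\ge k-2$, (P3) shows that $\mathcal M\Psi=4/\lambda$ and that $\Psi(\cdot,0)$ is concave and increasing, with slope at most $120\lambda^{-\rho}$. Hence $\sum_jb_j(\xi)(\Psi(\xi,0)-\Psi(j,0))\ge0$, by concavity if $\xi\le N$ and by monotonicity otherwise. This proves (18).

Finally, let $j\ge k$ and $(j,0)\in\Omega_{2/3}$. Concavity gives $\int b_j(\Psi(j,0)-\Psi)\,d\xi\ge0$. On the support of $b_j$ we have $W\ge j^\alpha$ and $|W-W(j)|\le6j^{\alpha-1}$. Therefore

$$\int Wb_j(\psi_j-\Psi)\,d\xi\ge\frac{4j^\alpha}\lambda-720\lambda^{-\rho}j^{\alpha-1}\ge j^{\alpha-1}.\tag{19}$$

*(d) Comparison.* Let $X=X[\varphi]$, $V=(X-\Psi)_+$ and $\mathsf v=(\varphi-\psi)_+$. Since $X,\varphi\le1$, the function $V$ vanishes outside $\Omega_{2/3}$, and $\mathsf v_j=0$ unless $j\ge k$ and $(j,0)\in\Omega_{2/3}$. Green's formula and (17)–(19) give

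$$\begin{aligned}\mathcal B(\Psi,\psi;V,\mathsf v)={}&-\iint(W\mathcal P\Psi+W'\mathcal D\Psi)V+\int W\Big[\mathcal M\Psi+\sum_jb_j(\Psi-\psi_j)\Big]V\,d\xi\\&+\sum_j\mathsf v_j\int Wb_j(\psi_j-\Psi)\,d\xi\ \ge\ \sum_jj^{\alpha-1}\mathsf v_j .\end{aligned}$$

Together with (14) and (16), this implies

$$\mathcal B(X-\Psi,\varphi-\psi;V,\mathsf v)\le-\sum_jj^{\alpha-1}\varphi_j\mathsf v_j .$$

The left side is nonnegative. Its interior integrand is $W(\sin^2\theta\,V_\xi^2+V_\eta^2)$, and its boundary integrands are nonnegative because $c\mapsto c_+$ is nondecreasing. Since $\varphi_k>0$, we conclude that $\mathsf v_k=0$. Thus $\varphi_k\le\psi_k\le488\lambda^{-\rho}$, which is (15). ∎

The next lemma holds for any path $x(t)$ in $\mathcal X$. This is why the clocks need no synchronization.

**Lemma 3.2.** Fix a term. Let $z(t)=Ex(t)$, let $m_t$ be its model at time $t$, and put $\hat z=z_N-e_N/\beta$. For $z\in E\mathcal X$ set

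$$\Delta(z)=\sum_jp_j\langle g(s_j)-g(z),s_j-z\rangle\ge0 .$$

Then

$$\int_0^1\langle m_t(z(t))-g(z),z(t)-z\rangle\,dt\ge\Delta(z)+\frac\beta2\big(\|\hat z-z\|^2-\|z_0-z\|^2\big),\tag{20}$$

$$E\bar x=\sum_jp_js_j,\qquad\int_0^1m_t(z(t))\,dt=\sum_jp_jg(s_j)+\beta(\hat z-z_0).\tag{21}$$

**Proof.** Write $\mathbf g=(g(s_j))_j$ and $d_k=z_k-z_{k-1}$, and let $m_k$ be the model on the $k$th interval. By (10) and (13), $(T\mathbf s)_k=z_k$ and

$$w_km_k(z_k)=(U\mathbf g)_k+e_{k-1}-e_k+\beta d_k.\tag{22}$$

The models are affine, so (21) follows from (9) and (22).

The linear part of $m_k$ is a positive multiple of the identity. By Jensen's inequality, the left side of (20) is therefore at least $\sum_kw_k\langle m_k(z_k)-g(z),z_k-z\rangle$. We insert (22). From $Q=U^\top T$, the zero row and column sums of $Q_0$, and (7),

$$\sum_k\langle(U\mathbf g)_k-w_kg(z),z_k-z\rangle=\sum_j\langle g(s_j),(Q_0\mathbf s)_j\rangle+\Delta(z)\ge\Delta(z).$$

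Summation by parts turns the remaining terms into

$$\frac\beta2\big(\|\hat z-z\|^2-\|z_0-z\|^2\big)+\frac\beta2\sum_{k=1}^N\|d_k\|^2+\sum_{k=1}^{N-1}\langle e_k,d_{k+1}\rangle-\frac{\|e_N\|^2}{2\beta}.$$

Since $s_k-s_k'=d_k/T_{kk}$, we have $\|e_k\|\le L\gamma(Q)\|d_k\|=\beta\|d_k\|/2$. The last three terms thus have a nonnegative sum. ∎

We can now add the errors of all the clocks. Put $P=h(a^2I-A^\top A)\succeq0$ and

$$\Theta(u)=\sum_{i\ge1}\frac{\beta_i}2\|E_i(x^0-x)\|^2+\frac{\|x^0-x\|_P^2+h^{-1}\|y^0-y\|^2}{2N_0}.$$

**Theorem 3.1.** Under the Assumptions, for any $N_0,\dots,N_r$ we have $\beta_i\le2C_0L_iN_i^{-\alpha_i}$. Moreover, for every $u=(x,y)\in\mathcal X\times\mathbb R^m$,

$$\langle F(u),\bar u-u\rangle+\sum_{i\ge1}\Big(\Delta_i(E_ix)+\frac{\beta_i}2\|\hat z^i-E_ix\|^2\Big)+\frac{\|x^{N_0}-x\|_P^2}{2N_0}\le\Theta(u).\tag{23}$$

**Proof.** The first claim is Lemma 3.1. For the second, integrate (12) over $[0,1]$. Monotonicity gives $\int\langle f_0(x(t)),x(t)-x\rangle\,dt\ge\langle f_0(x),\bar x-x\rangle$, and (20) applies to each $g_i$.

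On the $k$th interval of clock $0$, the update of $y^k$ gives

$$m^0(x^k)=-A^\top y^k+P(x^k-x^{k-1}).\tag{24}$$

Consequently,

$$\begin{aligned}\langle m^0(x^k),x^k-x\rangle={}&\langle y^k,Ax-b\rangle-\langle y,Ax^k-b\rangle\\&+\langle P(x^k-x^{k-1}),x^k-x\rangle+h^{-1}\langle y^k-y^{k-1},y^k-y\rangle .\end{aligned}$$

Apply Jensen's inequality as in Lemma 3.2 and sum over $k$. This yields

$$\begin{aligned}\int_0^1\langle m^0_t(x(t)),x(t)-x\rangle\,dt\ge{}&\langle\bar y,Ax-b\rangle-\langle y,A\bar x-b\rangle\\&+\frac{\|x^{N_0}-x\|_P^2-\|x^0-x\|_P^2-h^{-1}\|y^0-y\|^2}{2N_0}.\end{aligned}$$

Adding these bounds proves (23), because

$$\langle F(u),\bar u-u\rangle=\langle f(x),\bar x-x\rangle+\langle\bar y,Ax-b\rangle-\langle y,A\bar x-b\rangle.\qquad∎$$

For $\delta>0$, the choice

$$N_i=\big\lceil(2C_0\omega L_i/\delta)^{1/\alpha_i}\big\rceil\qquad(i\ge1)\tag{25}$$

gives $\sum_i\beta_iE_i^\top E_i\preceq\delta I$. Hence

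$$\Theta(u)\le\frac12\Big(\delta+\frac{ha^2}{N_0}\Big)\|x^0-x\|^2+\frac{\|y^0-y\|^2}{2hN_0}.\tag{26}$$

For monotone problems we use the weak gap with a penalty $Y>0$,

$$\operatorname{Gap}_Y(\bar x)=\sup_{x\in S}\langle f(x),\bar x-x\rangle+Y\|A\bar x-b\|.$$

If some KKT pair has $\|y^*\|\le Y/2$, then $\operatorname{Gap}_Y(\bar x)\le\varepsilon$ also implies $\|A\bar x-b\|\le2\varepsilon/Y$.

**Theorem 3.2.** Suppose that the Assumptions hold, $S\ne\emptyset$, and $\|x-x^0\|\le D$ on $S$ for some $D>0$. Take $y^0=0$, $h=Y/(aD)$, $N_0=\lceil2aDY/\varepsilon\rceil$, and (25) with $\delta=\varepsilon/D^2$. Then $\operatorname{Gap}_Y(\bar x)\le\varepsilon$.

**Proof.** For $x\in S$ and $\|y\|\le Y$, (23) and (26) give

$$\langle f(x),\bar x-x\rangle-\langle y,A\bar x-b\rangle\le\frac\varepsilon2+\frac{aDY}{N_0}\le\varepsilon.$$

Take the supremum over $x$ and $y$. ∎

**Theorem 3.3.** Suppose that the Assumptions hold and that $u^*$ is a KKT pair. Let $g_i$ be strongly monotone with modulus $\mu_i\ge0$, where $\sum_i\mu_iE_i^\top E_i\succeq\mu I$ and $\mu>0$. In every run use (25) with $\delta=\mu/20$, and take $h=\delta N_0/a^2$.

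(1) Let $D\ge\|x^0-x^*\|$, $Y\ge\|y^0-y^*\|$, $Y>0$ and $0<\varepsilon<D$. Make $\lceil\log_2(D/\varepsilon)\rceil$ runs. Each starts from the preceding primal output and the original $y^0$, and run $l$ uses $N_0=\lceil2^{l+2}aY/(\mu D)\rceil$. The last output satisfies $\|\bar x-x^*\|\le\varepsilon$, and the values of $N_0$ sum to at most $16aY/(\mu\varepsilon)+\lceil\log_2(D/\varepsilon)\rceil$.

(2) Suppose further that $\mathcal X=\mathbb R^n$, $f_0=0$ and $AA^\top\succeq\sigma^2I$ with $\sigma>0$. Let $g_i$ be cocoercive with constant $\ell_i>0$, where $\sum_i\ell_iE_i^\top E_i\preceq\ell I$. Put

$$\mathcal E(u)^2=\|x-x^*\|^2+\frac{\sigma^2}{\mu\ell}\|y-y^*\|^2 .$$

Then one run with $N_0=\lceil15(a/\sigma)\sqrt{\ell/\mu}\rceil$ gives $\mathcal E(\bar u)\le\frac12\mathcal E(u^0)$.

**Proof.** Take $u=u^*$ in (23), and write $\Theta=\Theta(u^*)$. Every term on the left is nonnegative. By strong monotonicity, Jensen's inequality and (21), $\Delta_i(E_ix^*)\ge\mu_i\|E_i(\bar x-x^*)\|^2$. With (26), we obtain

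$$\|\bar x-x^*\|^2\le\frac\Theta\mu\le\frac1{20}\|x^0-x^*\|^2+\frac{10a^2}{\mu^2N_0^2}\|y^0-y^*\|^2.\tag{27}$$

(1) If run $l$ starts within $2^{1-l}D$ of $x^*$, then (27) bounds its squared error by $(\frac15+\frac58)4^{-l}D^2$. Induction proves the accuracy claim, and the count is a geometric sum.

(2) Now (12) is an equation. Integrate it using (21) and (24), and subtract $f(x^*)=A^\top y^*$. This gives $A^\top(\bar y-y^*)=v_1+v_2$, where

$$v_1=\sum_iE_i^\top\sum_jp^i_j\big(g_i(s^i_j)-g_i(E_ix^*)\big),$$

$$v_2=\sum_i\beta_iE_i^\top(\hat z^i-E_ix^0)+\frac{P(x^{N_0}-x^0)}{N_0}.$$

The Cauchy–Schwarz inequality, Jensen's inequality and cocoercivity give $\|v_1\|^2\le\ell\sum_i\Delta_i(E_ix^*)\le\ell\Theta$.

Next, $\sum_i\beta_iE_i^\top E_i+P/N_0\preceq2\delta I$. By (23) and the definition of $\Theta$,

$$\sum_i\beta_i\|\hat z^i-E_ix^0\|^2+\frac{\|x^{N_0}-x^0\|_P^2}{N_0}\le8\Theta.$$

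Thus $\|v_2\|^2\le16\delta\Theta\le\ell\Theta$, since $\mu\le\ell$. It follows that $\sigma^2\|\bar y-y^*\|^2\le4\ell\Theta$, and so $\mathcal E(\bar u)^2\le5\Theta/\mu$. By (27) and the choice of $N_0$, this is at most $\mathcal E(u^0)^2/4$. ∎

**Remark 3.2.** For one term with $\theta<\pi/2$, we may take $\ell=(1+\tan\theta)^2L$. The angle then changes the exponent of $L/\mu$ in the evaluation count, but only a constant in the product count.

## 4 Optimality of the counts

We consider deterministic methods that start at the origin, call one specified oracle at most $N$ times, and output $\hat u=(\hat x,\hat y)$ with $\hat x\in\mathcal X$. All other data are given to them free of charge. The proof uses Nemirovsky's resisting rotations [18] and a fractional version of Nesterov's tridiagonal example [19]. The product bounds are versions of those in [4, 5, 18], proved here in the same model.

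**Theorem 4.1.** Let $r=1$, $E_1=I$ and $f_0=0$. There is an absolute $c>0$ such that, in sufficiently high dimension, each of the following bounds holds for every method on some instance.

(1) *Evaluations.* Let $f$ be $L$-Lipschitz with angle at most $\theta$. In the setting of Theorem 3.2,

$$\operatorname{Gap}_Y(\hat x)\ge cLD^2(N+1)^{-\alpha}.$$

In the setting of Theorem 3.3(2), with $\ell=L\ge2\mu$ and $y^*=0$,

$$\|\hat x-x^*\|\ge\tfrac12\exp\big(-16(N+1)(\mu/L)^{1/\alpha}\big)\|x^*\|.$$

(2) *Products.* Let $f$ be a known gradient. In the settings of Theorems 3.2 and 3.3(1), respectively,

$$\operatorname{Gap}_Y(\hat x)\ge\frac{c\,aDY}{N+1},\qquad\|\hat x-x^*\|\ge\frac{c\,a\|y^*\|}{\mu(N+1)}>0.$$

In the setting of Theorem 3.3(2), with $a\ge2\sigma$,

$$\mathcal E(\hat u)\ge\tfrac12\exp\Big(-12(N+1)\frac\sigma a\sqrt{\mu/\ell}\Big)\mathcal E(0).$$

**Proof.** *Rotations.* Let $G$ satisfy $G_{jk}=0$ for $j>k+1$. Suppose the oracle multiplies by $OGO^\top$, where $O$ is orthogonal and fixes the first basis vector $\mathbf e_1$. We choose the columns of $O$ as the method runs. At each query, fix one new column so that the query lies in the span of the fixed columns, and then fix one more arbitrarily. The answer does not depend on later columns. After $N$ queries, any $l$ output vectors can be placed in the span of the first $2N+1+l$ columns. If $G$ is bidiagonal, the oracle may also multiply by the transpose.

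*The matrices.* On square-summable sequences define $(G_\alpha)_{jk}=(-1)^{k-j}\binom{\alpha}{k-j+1}$, with value zero for $j>k+1$. Its Toeplitz symbol is

$$\tau(\phi)=-e^{i\phi}(1-e^{-i\phi})^\alpha=\big(2\sin\tfrac\phi2\big)^\alpha e^{-i\theta(1-\phi/\pi)},\qquad0<\phi<2\pi .$$

We have $|\arg\tau|\le\theta$, $|\tau|\le4$ and $\operatorname{Re}\tau\ge|\tau|\sin\frac\phi2\ge|\tau|^2/4$. So every finite section has angle at most $\theta$, norm at most $4$, and cocoercivity constant $4$.

Given $\nu>0$, define $q\in(0,1)$ by $\nu=(1-q)^\alpha/q$. Since $(1-q)/\sqrt q\ge\log(1/q)$, we have $q\ge\exp(-\nu^{1/\alpha})$. The binomial series gives

$$(G_\alpha+\nu I)(q^j)_{j\ge1}=\mathbf e_1.$$

The solutions of the finite sections converge to this sequence by Céa's lemma. Let $B$ be a rotated section of sufficiently large size, and let $(B+\nu I)x^*$ be a multiple of $\mathbf e_1$. The rotation argument yields

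$$\|\hat x-x^*\|\ge\tfrac12\exp\big(-(2N+2)\nu^{1/\alpha}\big)\|x^*\|.\tag{28}$$

*Evaluations.* Take $f(x)=\frac L{4+\nu}(B+\nu I)(x-x^*)$, and put the equality constraint on extra variables with zero solution. The choice $\nu=4\mu/(L-\mu)\le8\mu/L$ proves the second bound in (1).

For the first bound, take $\nu=(N+1)^{-\alpha}$, and let $\mathcal X$ be the ball of radius $D=\|x^*\|$ about the origin. At the midpoint $x$ of $\hat x$ and $x^*$,

$$\langle f(x),\hat x-x\rangle\ge\frac{L\nu}{20}\|\hat x-x^*\|^2,$$

and (28) applies.

*Products.* Now take $\alpha=1$, so that $B$ is a rotated bidiagonal matrix and $\|B\|\le2$. For the first bound let $f=0$, $\mathcal X=\mathbb R^n$, $\nu=1/(N+1)$, $A=\frac a3(B+\nu I)$ and $b=Ax^*$, with $\|x^*\|=D$. Then $\|A\hat x-b\|\ge\frac a3\nu\|\hat x-x^*\|$, and (28) applies.

For the other two bounds let

$$f(x_1,x_2)=(\mu x_1,\ell x_2),\qquad A=\big[\tfrac a3B,\ \sigma I\big],\qquad b=\mathbf e_1.$$

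If $a\ge2\sigma$, then $\sigma^2I\preceq AA^\top\preceq a^2I$. The KKT equations say that $x_1^*=\frac a{3\mu}B^\top y^*$, that $x_2^*=\frac\sigma\ell y^*$, and that $(BB^\top+\nu I)y^*$ is a multiple of $\mathbf e_1$, where $\nu=9\sigma^2\mu/(a^2\ell)$.

Before rotation and truncation, all three vectors are geometric sequences whose ratio $q$ satisfies $(1-q)^2/q=\nu$. As above, for large sections each output vector has relative error at least $\frac12\exp(-(2N+4)\sqrt\nu)$. This proves the last bound. The middle bound follows by taking $\ell=\mu$ and $\sigma=a/(2N+4)$, because then $\|x^*\|\ge\sigma\|y^*\|/\mu$. ∎

**Remark 4.1.** For several disjoint blocks, place the hard instance on any one block. On the others use the zero operator, or $\mu I$ in the strongly monotone case. The lower bound for each block then holds with all other operations free. SCDM meets all these bounds in the same execution.

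## 5 Conclusions

We have shown that a linearly constrained variational inequality with smooth monotone blocks can be decomposed without loss in the order of its evaluation and product counts. Each block is evaluated only as often as its own Lipschitz constant and asymmetry require. The product count is the one already necessary for gradients, with the cocoercivity constant serving as the smoothness constant in the linearly convergent case. The upper bounds also cover overlapping terms.

These are results on oracle complexity in exact arithmetic. The schedules come from a linear elliptic problem, the method stores past evaluations, and the proof gives a very large value of $C_0$. We report no numerical tests. We do not claim optimality in the overlap $\omega$, in the number of subproblems, or against randomized methods.
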